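\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\title{Rank one suffices: no spurious stationary points for the planted densest subgraph and densest submatrix problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the densest $k$-subgraph problem on $N$-node random graphs that contain a planted dense subgraph. Bombina and Ames showed that a nuclear norm relaxation in $N^2$ variables recovers the planted subgraph, and asked for a provable method that costs $O(N)$ per iteration. We restrict their relaxation to matrices of rank one, which gives a nonconvex quadratic program in $N$ variables. We prove that, with high probability, this program has \emph{exactly one stationary point}, the characteristic vector of the planted subgraph. The result holds for dense and sparse noise, under a condition weaker than theirs, and covers planted cliques of size $(2+\varepsilon)\sqrt N$. It fails if the nuclear norm term is removed, although that term is constant on binary points. We prove analogous results for submatrices and, at the conjectured computational threshold, for dense hypergraphs. When several subgraphs are planted, they are exactly the local maximizers. Finally, we show that from every starting point a two-coordinate ascent method finds the planted subgraph in $O(N\log N)$ iterations of cost $O(N)$, and we give a recovery guarantee for Sotirov's random coordinate method applied to our program.
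\end{abstract}

\section{Introduction}

The \emph{densest $k$-subgraph problem} asks for $k$ nodes of a given $N$-node graph that span as many edges as possible. It contains the maximum clique problem and so is NP-hard. It becomes tractable when the graph is random and one set of $k$ nodes is much denser than the rest. In that case, nuclear norm and semidefinite relaxations recover the planted set exactly \cite{AV,Ames,CX,HWX,BA,OAA}; for a clique planted in $G(N,1/2)$ they succeed once $k\ge C\sqrt N$. These relaxations replace the $N$ original variables by an $N\times N$ matrix, and the solver of Bombina and Ames \cite{BA} spends $O(N^3)$ operations on each iteration. Their paper ends by noting that Sotirov's much cheaper coordinate method \cite{Sot} has no recovery guarantee, and by asking for provable algorithms with $O(N)$ cost per iteration.

The obstacle to working in the original variables is the presence of spurious local optima. The Metropolis process on cliques misses planted cliques of almost linear size \cite{Jer,CMZ}. Gamarnik and Zadik \cite{GZ} gave evidence that the space of $k$-node subgraphs has barriers well above $k=\sqrt N$. Positive results depend on the starting point. Chen and Wainwright \cite{CW} analyze a factored gradient method started near the solution. Gheissari, Jagannath and Xu \cite{GJX} find planted cliques of size $C\sqrt N$ by descent from the full node set, and they also prove that their objective has spurious local optima and that descent from the empty set fails. Lu, Sidiropoulos and Konar \cite{LSK} give a quadratic formulation whose stationary points are local maximizers or strict saddles, but those local maximizers need not be global.

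We show that the obstacle is removed by a term already present in the relaxation of \cite{BA}. On matrices $xx^T$ the nuclear norm equals $\|x\|^2$. It may seem useless there, since the rank is already one and $\|x\|^2=k$ for every $k$-set. Nevertheless, with this term the rank-one program has a single stationary point, the planted one. There are no other local optima and no saddle points. Hence \emph{every} method that converges to stationary points solves the planted problem, from \emph{every} starting point. We know of no earlier formulation in the original variables that has this property for planted cliques of size $O(\sqrt N)$.

This can be viewed as a landscape theorem for the Burer--Monteiro factorization \cite{BM}. Such theorems are known for two balanced communities, at rank at least two and for second-order critical points \cite{BBV,MABB}, and for nonnegative rank-one robust principal component analysis \cite{FS}. Shifting the diagonal of a binary quadratic program is also classical \cite{HR,BEP}. The classical shift makes the objective concave. Ours is smaller: it exceeds the norm of the noise but not that of the signal, so one convex direction survives.

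The proof compares each stationary point with the solution of the same program on the graph \emph{before} planting. That program is strictly concave, and its solution is independent of the planted set, so it puts a proportional share of its mass there. We show that no stationary point can stop amplifying this mass before it reaches the planted vector. A coupling with the unplanted graph is used in \cite{GJX} to prove failure of descent. The fact that nonnegativity supplies an initial overlap is used in \cite{MR}.

Section~\ref{sec:graph} states our results for graphs, and Section~\ref{sec:matrix} treats submatrices and hypergraphs. Section~\ref{sec:proof} contains the main proof and Section~\ref{sec:alg} the algorithms. The remaining proofs are in the appendices.

\section{Rank-One Relaxation of the Densest $k$-Subgraph Problem and Recovery of a Planted Clique}\label{sec:graph}

Let $A$ be the adjacency matrix of a graph on $[N]=\{1,\dots,N\}$, and let $\Omega$ be the set of ordered pairs of distinct nonadjacent nodes. Write $e$ for the all-ones vector, $\one_S$ for the characteristic vector of $S$, and $\|\cdot\|$ for the Euclidean or spectral norm. With its correction matrix eliminated, the relaxation of \cite{BA} is
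\[
\min\Big\{\|X\|_*+\gamma\sum_{(i,j)\in\Omega}X_{ij}\;:\;e^TXe=k^2,\ 0\le X\le ee^T\Big\}.
\]
Let $P_{N,k}=\{x\in[0,1]^N:e^Tx=k\}$. For $x\in P_{N,k}$ the matrix $X=xx^T$ is feasible and has value $\|x\|^2+\gamma(k^2-\|x\|^2-x^TAx)$. Setting $\mu=1/\gamma-1$, we arrive at
\begin{equation}\label{eq:qp}
\max\{x^TAx-\mu\|x\|^2\;:\;x\in P_{N,k}\}.
\end{equation}
On binary points the objective is twice the number of induced edges, minus a constant. The case $\mu=0$ is the program of \cite{Sot}, while \cite{LSK} takes $\mu\le-1$.

A point $x$ of a convex set $P$ is \emph{stationary} for the maximization of $f$ if $\ip{\nabla f(x)}{y-x}\le0$ for all $y\in P$. On a polytope these are the Karush--Kuhn--Tucker points.

\begin{definition}
Fix a $k$-set $S\subseteq[N]$ and $0\le p<q\le1$. In the \emph{planted dense $k$-subgraph model}, pairs of nodes are joined independently, with probability $q$ if both lie in $S$ and with probability $p$ otherwise.
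\end{definition}

All parameters may depend on $N$. We put $\theta=q-p$, $\sigma_p^2=p(1-p)$ and $\sigma^2=\max\{p(1-p),q(1-q)\}$. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-O(1/\log N)$, with $M+N$ in place of $N$ for $M\times N$ matrices. This rate is weaker than the polynomial one used in \cite{BA}.

\begin{theorem}\label{thm:graph}
For each $\varepsilon\in(0,1/2)$ there is a constant $C_0$ with the following property. Let the graph be sampled from the planted dense $k$-subgraph model, and suppose that
\begin{equation}\label{eq:window}
2(1+\varepsilon)\sigma_p\sqrt N+C_0\big(\sigma\sqrt{k\log N}+\log N\big)\le\mu\le(1-\varepsilon)(q-p)k.
\end{equation}
Then w.h.p.\ $\one_S$ is the only stationary point of \eqref{eq:qp}. In particular, $S$ induces the unique densest $k$-subgraph.
\end{theorem}

We illustrate \eqref{eq:window} in two regimes. First let $0<p<q$ be fixed. An admissible $\mu$ exists for large $N$ as soon as $(q-p)k\ge(2+\varepsilon')\sigma_p\sqrt N$ for some fixed $\varepsilon'>0$. For a clique in $G(N,1/2)$ this reads $k\ge(2+\varepsilon')\sqrt N$. The leading constant agrees with the sufficient condition for the full semidefinite relaxation in \cite[Theorem~1]{HWX}. Specialized algorithms reach smaller constants \cite{AKS,DM,KM}, but size $o(\sqrt N)$ is believed to be out of reach in polynomial time.

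Next let $q$ be fixed and $p\le\log N/N$. Then $k\ge C\log N$ suffices. In general, the hypothesis of \cite[Theorem~2.1]{BA} with a large constant implies that $\mu=(q-p)k/2$ satisfies \eqref{eq:window} with $\varepsilon=1/4$. This choice corresponds to their scaling $\gamma\asymp1/((q-p)k)$.

The penalty cannot be dropped.

\begin{proposition}\label{prop:zero}
Fix $p\in(0,1)$ and $a>0$, and let $k\le a\sqrt N$ and $\mu\le0$. With probability at least $\exp(-a^2)-o(1)$, program \eqref{eq:qp} has a stationary point whose support is disjoint from $S$.
\end{proposition}

The same program also handles the stochastic block model with equal clusters, for any number of clusters and outliers.

\begin{theorem}\label{thm:many}
Let $S_1,\dots,S_K$ be disjoint $k$-sets. Join pairs independently, with probability $q$ inside each $S_a$ and with probability $p$ otherwise. There is an absolute constant $C_0$ such that if
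\[
C_0\big(\sigma_p\sqrt N+\sigma\sqrt{k\log N}+\log N\big)\le\mu\le(q-p)k/C_0,
\]
then w.h.p.\ the local maximizers of \eqref{eq:qp} are exactly $\one_{S_1},\dots,\one_{S_K}$. Every other stationary point is the midpoint of a feasible segment on which the objective is strictly convex.
\end{theorem}

\section{The Densest Submatrix and Subhypergraph Problems}\label{sec:matrix}

The densest $m\times n$-submatrix problem asks for $m$ rows and $n$ columns of a binary $M\times N$ matrix $A$ that contain the most ones. In the relaxation of \cite{BA} we substitute $X=xy^T$. We then replace $\|X\|_*=\|x\|\|y\|$ by the usual quadratic upper bound, scaled to be exact on binary points. This gives
\begin{equation}\label{eq:qp2}
\max\Big\{x^TAy-\frac\mu2\Big(\sqrt{\frac nm}\,\|x\|^2+\sqrt{\frac mn}\,\|y\|^2\Big)\;:\;x\in P_{M,m},\ y\in P_{N,n}\Big\}.
\end{equation}

\begin{definition}
Fix an $m$-set $U\subseteq[M]$ and an $n$-set $V\subseteq[N]$. In the \emph{planted dense $m\times n$-submatrix model}, $A$ has independent Bernoulli entries, with mean $q$ on $U\times V$ and mean $p<q$ elsewhere.
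\end{definition}

Put $L=\log(M+N)$, $n_{\min}=\min\{m,n\}$ and $\ell=\sigma\sqrt{L/n_{\min}}+L/n_{\min}$.

\begin{theorem}\label{thm:matrix}
For each $\varepsilon\in(0,1/2)$ there is a constant $C_0$ such that if $A$ is sampled from this model and
\begin{equation}\label{eq:window2}
(1+\varepsilon)\sigma_p(\sqrt M+\sqrt N)+C_0\sqrt{mn}\,\ell\le\mu\le(1-\varepsilon)(q-p)\sqrt{mn},
\end{equation}
then w.h.p.\ $(\one_U,\one_V)$ is the only stationary point of \eqref{eq:qp2}.
\end{theorem}

The construction extends to hypergraphs, where the nuclear norm of $x^{\otimes d}$ is $\|x\|^d$. Fix $d\ge3$ and a $k$-set $S$. For the $d$-sets $I\subseteq[N]$, let $a_I$ be independent Bernoulli variables with mean $q$ if $I\subseteq S$ and mean $p$ otherwise. With $x^I=\prod_{i\in I}x_i$, define
\[
F(x)=\sum_{|I|=d}(a_I-p)x^I-\mu\|x\|^d .
\]
On binary points of $P_{N,k}$, this is the number of induced hyperedges minus a constant.

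\begin{theorem}\label{thm:hyper}
There is a constant $C_0=C_0(d)$ such that if
\begin{equation}\label{eq:window3}
C_0\sqrt{N+k\log N}\le\mu\le\frac{(q-p)k^{d-1}}{C_0N^{(d-2)/2}},
\end{equation}
then w.h.p.\ $\one_S$ is the only stationary point of $F$ on $P_{N,k}$. Moreover, projected gradient ascent with a suitable fixed step size reaches $\one_S$ from every starting point in $N^{O(d)}$ steps.
\end{theorem}

For $k\le N/\log N$, an admissible $\mu$ exists when $(q-p)k^{d-1}\ge CN^{(d-1)/2}$. For fixed $p$, this is the conjectured limit of polynomial-time recovery \cite{LZ}. It includes hypergraph cliques of size $C\sqrt N$.

\section{Derivation of the Landscape Guarantees}\label{sec:proof}

We prove Theorems~\ref{thm:graph} and~\ref{thm:matrix} together, starting from a deterministic statement. In it, $s$ is the planted vector, $H$ describes the unplanted instance, and $E$ is the noise added by planting.

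Let $P$ be a compact convex subset of the Euclidean unit ball and let $s\in P$ be a unit vector. Let $\bar s\perp s$ satisfy $|\ip{\bar s}z|\le\ip sz$ for all $z\in P$. For symmetric matrices $H\succ0$ and $E$, define
\begin{align}
\phi(z)&=\lambda\big(\ip sz^2-\ip{\bar s}z^2\big)-z^THz+z^TEz,\label{eq:phi}\\
\Gamma(z)&=\max_{y\in P}\big\{\ip{\nabla\phi(z)}{y-z}-\|y-z\|^2\big\}.\notag
\end{align}
Note that $\Gamma\ge0$ on $P$, with equality at stationary points. Let $z^0$ minimize $z^THz$ over $P$, and put $\tau_0=\ip s{z^0}$.

\begin{theorem}\label{thm:det}
For each $\varepsilon\in(0,1/2)$ there are $\delta,c\in(0,1/5)$ with the following property. Suppose that $\lambda\ge1+\varepsilon$ and that
\begin{itemize}
\item[(A1)] $\frac\varepsilon2I\preceq H\preceq2I$, \ $s^THs\le1+\delta$, \ and $\|E\|\le\delta$;
\item[(A2)] $\tau_0>0$, \ $\ip{Hz^0}{s-z^0}\le\tau_0/2$, \ and $\|Ez^0\|\le\delta\tau_0$;
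\item[(A3)] $|\ip{(I-H+E)z}{s-z}|\le\delta(1-\ip sz)$ for all $z\in P$.
\end{itemize}
Put $\phi_0=-\ip{(H-E)z^0}{z^0}$. Then every $z\in P$ satisfies
\begin{align}
\phi(s)-\phi(z)&\ge c\,(1-\ip sz),\label{eq:growth}\\
\Gamma(z)&\ge c\min\big\{\tau_0^2+|\phi(z)-\phi_0|,\ \phi(s)-\phi(z)\big\}.\label{eq:PL}
\end{align}
In particular, $s$ is the only stationary point of $\phi$ on $P$.
\end{theorem}

The last claim follows from the two inequalities. By \eqref{eq:growth}, $s$ is the unique maximizer, and by \eqref{eq:PL}, every stationary point is a maximizer. Inequality \eqref{eq:PL} is a variant of the proximal Polyak--\L ojasiewicz inequality \cite{KNS}, and it will also give our running times.

Fix $z\in P$ and write
\[
\tau=\ip sz\in[0,1],\qquad\bar\tau=\ip{\bar s}z,\qquad g=\tfrac12\nabla\phi(z)=\lambda(\tau s-\bar\tau\bar s)-Hz+Ez.
\]
Put $\eta=\varepsilon/8$ and $c_1=\varepsilon\eta/4$. We take $\delta\le c_1$, so that $H\succeq E$. Constants $C$ depend only on $\varepsilon$, and not on $\delta$. We treat large and small $\tau$ separately.

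\subsection{Points of large overlap}

Suppose that $\tau\ge\eta$. By (A3) and $\lambda-1\ge\varepsilon\lambda/2$,
\begin{align}
a:=\ip g{s-z}&\ge\lambda\tau(1-\tau)+\lambda\bar\tau^2-\tau+\|z\|^2-\delta(1-\tau)\notag\\
&\ge\big((\lambda-1)\tau-\delta\big)(1-\tau)+\|z\|^2-\tau^2\notag\\
&\ge c_1\lambda(1-\tau)+\|z\|^2-\tau^2.\label{eq:large}
\end{align}
Since $\|z\|\ge\tau$, we get $\|s-z\|^2=(1-\tau)^2+\|z\|^2-\tau^2\le a/c_1$. Taking $y=z+c_1(s-z)$ in the definition of $\Gamma$ gives $\Gamma(z)\ge c_1a$. Since $\phi$ is a quadratic form,
\[
\phi(s)-\phi(z)=2a+\phi(s-z)\le2a+\lambda(1-\tau)^2\le(2+1/c_1)a.
\]
This proves \eqref{eq:PL} when $\tau\ge\eta$.

Inequality \eqref{eq:large} also applies at each point $z+t(s-z)$ with $0\le t<1$. It shows that the derivative of $\phi(z+t(s-z))$ in $t$ is at least $2c_1\lambda(1-\tau)$. Integrating gives \eqref{eq:growth} when $\tau\ge\eta$. When $\tau<\eta$, we have $\phi(z)\le\lambda\eta^2$ and $\phi(s)\ge\lambda-1-2\delta$, so $\phi(s)-\phi(z)\ge\varepsilon/4$. Thus \eqref{eq:growth} holds on all of $P$.

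\subsection{Points of small overlap}

Suppose that $\tau<\eta$, and put $r=\sqrt{\Gamma(z)}$. Then
\begin{equation}\label{eq:test}
\ip g{y-z}\le r\|y-z\|+r^2\qquad\text{for all }y\in P.
\end{equation}
Indeed, let $v=y-z$. For $t\in[0,1]$ we have $2t\ip gv-t^2\|v\|^2\le r^2$. If $\ip gv>0$, the choice $t=\min\{1,\ip gv/\|v\|^2\}$ gives \eqref{eq:test}. We apply \eqref{eq:test} twice, with $y=z^0$ and with $y=s$.

Put $d=z-z^0$, $D=\sqrt{d^THd}$ and $b=\ip{Hz^0}d$. Optimality of $z^0$ gives $b\ge0$. Since $|\bar\tau|\le\tau$ and $|\ip{\bar s}{z^0}|\le\tau_0$,
\[
\ip{\tau s-\bar\tau\bar s}d\le(\tau-|\bar\tau|)(\tau+|\bar\tau|-\tau_0)\le(\tau-\tau_0/2)_+^2 .
\]
The last step is trivial if the second factor is negative, and is the arithmetic--geometric mean inequality otherwise. Hence \eqref{eq:test} with $y=z^0$ gives
\begin{equation}\label{eq:first}
b+D^2\le\lambda(\tau-\tau_0/2)_+^2+\delta\tau_0\|d\|+\delta\|d\|^2+r\|d\|+r^2.
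\end{equation}
Put $\omega=(\lambda\tau^2+\tau_0^2)^{1/2}$. Since $D^2\ge\frac\varepsilon2\|d\|^2$ and $\delta\le\varepsilon/4$, it follows that
\begin{equation}\label{eq:dbound}
b+\|d\|^2\le C(\omega^2+r^2).
\end{equation}

We claim that $r>\delta\omega$ if $\delta$ is small enough. Suppose not, and put $\kappa=\lambda\tau+\tau_0$. Both $\omega$ and $\omega^2$ are at most $\kappa$, so $r\le\delta\kappa$ and $r^2\le\delta\kappa$. By \eqref{eq:dbound} we have $\|d\|\le C\kappa$, and then \eqref{eq:first} gives
\[
D\le\sqrt\lambda\,(\tau-\tau_0/2)_++C\sqrt\delta\,\kappa.
\]
If $\tau<\tau_0/2$, this implies $\tau_0/2\le\tau_0-\tau\le\|d\|\le CD\le C\sqrt\delta\,\kappa$. If $\tau\ge\tau_0/2$, we use $\lambda\ge1$. In both cases
\begin{equation}\label{eq:key}
D+\tau_0/2\le\sqrt\lambda\,\tau+C\sqrt\delta\,\kappa.
\end{equation}
In particular $\kappa\le3\lambda\tau+C\sqrt\delta\,\kappa$, so $0<\kappa\le4\lambda\tau$ for small $\delta$.

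Next, by (A2) and the Cauchy--Schwarz inequality for the inner product defined by $H$,
\[
\ip{Hz}{s-z}=\ip{Hz^0}{s-z^0}-2b+\ip{Hd}s-D^2\le\tau_0/2+D\sqrt{1+\delta}.
\]
Also $\|Ez\|\le\delta\tau_0+\delta\|d\|\le C\delta\kappa$ and $\|s-z\|\le2$. Therefore \eqref{eq:test} with $y=s$, followed by \eqref{eq:key}, gives
\[
\lambda\tau(1-\tau)\le\tau_0/2+D+C\delta\kappa\le\sqrt\lambda\,\tau+C\sqrt\delta\,\lambda\tau.
\]
Divide by $\lambda\tau$ and use $\lambda^{-1/2}\le1-\varepsilon/4$. We obtain $1-\varepsilon/8\le1-\varepsilon/4+C\sqrt\delta$, which is false for small $\delta$. This proves the claim, and we now fix $\delta$.

Finally,
\[
\phi(z)-\phi_0=\lambda(\tau^2-\bar\tau^2)-2b-D^2+2\ip{Ez^0}d+d^TEd.
\]
By \eqref{eq:dbound} and the claim, $\tau_0^2+|\phi(z)-\phi_0|\le C(\omega^2+r^2)\le C\delta^{-2}\Gamma(z)$. This completes the proof of Theorem~\ref{thm:det}.\qed

\subsection{Verification of the hypotheses}\label{sec:verify}

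For graphs we set $M=N$, $m=n=k$ and $U=V=S$, so that \eqref{eq:window} becomes \eqref{eq:window2} up to the value of $C_0$. We use the scaled variables
\[
z=x/\sqrt k,\qquad s=\one_S/\sqrt k,\qquad\bar s=0,
\]
and we write $\hat B=B$ for any matrix $B$. For submatrices we use
\[
z=\Big(\frac x{\sqrt{2m}},\frac y{\sqrt{2n}}\Big),\quad s=\Big(\frac{\one_U}{\sqrt{2m}},\frac{\one_V}{\sqrt{2n}}\Big),\quad\bar s=\Big(\frac{\one_U}{\sqrt{2m}},-\frac{\one_V}{\sqrt{2n}}\Big),\quad\hat B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.
\]
In both cases the scaled feasible set $P$ and the vectors $s,\bar s$ have the properties required above. The objective is $\mu\sqrt{mn}\;z^T(\hat A/\mu-I)z$.

By symmetry, we may choose the planted sets uniformly at random. Generate $A=A_0+\Delta$ as follows. The unplanted matrix $A_0$ has density $p$ and is independent of the planted sets. Each of its zeros in the planted block (each nonedge, for graphs) is then turned into a one with probability $\theta/(1-p)$. Given the planted sets, $\Delta$ has independent Bernoulli$(\theta)$ entries in that block, apart from symmetry and the zero diagonal for graphs. Put
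\[
W_0=A_0-p\,ee^T,\quad W_1=\Delta-\theta\one_U\one_V^T,\quad H=I-\frac{\hat W_0}\mu,\quad E=\frac{\hat W_1}\mu,\quad\lambda=\frac{\theta\sqrt{mn}}\mu.
\]
Then $z^T(\hat A/\mu-I)z$ differs from \eqref{eq:phi} by a constant on the affine hull of $P$, and $\lambda\ge1+\varepsilon$. The essential point is that \emph{$H$ and $z^0$ are independent of the planted sets.} Note also that \eqref{eq:window2} and $\theta\le1$ imply
\begin{equation}\label{eq:conseq}
n_{\min}\ge C_0L,\qquad\mu\ge C_0\sqrt L\,\big(\sigma\sqrt{\max\{m,n\}}+\sqrt L\big).
\end{equation}

We need two concentration bounds. The first follows from the moment bounds of \cite[Theorems~4.8 and~4.9]{LHY} and Markov's inequality.

\begin{lemma}\label{lem:norm}
Let $X$ be an $a\times b$ matrix whose entries are independent, centered, bounded by $1$ and of variance at most $v^2$. Alternatively, let $X$ be symmetric with such entries on and above the diagonal. If $n_0\ge\max\{a,b,2\}$, then
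$\|X\|\le(1+\varepsilon/4)\,v(\sqrt a+\sqrt b)+C(\varepsilon)\sqrt{\log n_0}$ with probability at least $1-n_0^{-2}$.
\end{lemma}

The second is proved in Appendix~\ref{app:R}.

\begin{lemma}\label{lem:R}
Let $R$ be an $M\times N$ matrix whose entries are independent, centered, bounded by $1$ and of variance at most $\sigma^2$. Alternatively, let $R$ be symmetric with such entries above the diagonal and with fixed diagonal entries in $[-1,1]$. Fix $U$ and $V$. With probability $1-O((M+N)^{-2})$, all $x\in P_{M,m}$ and $y\in P_{N,n}$ satisfy
\[
|v^TRy+x^TRw|\le C\ell\,(n\|v\|_1+m\|w\|_1),\qquad\text{where }v=\one_U-x,\ \ w=\one_V-y.
\]
\end{lemma}

We now take $C_0$ large in terms of $\varepsilon$ and $\delta$, and check the three hypotheses.

\medskip\noindent\textbf{Condition (A1).}
Lemma~\ref{lem:norm} and \eqref{eq:window2} give $\|W_0\|\le(1-\varepsilon/2)\mu$ w.h.p., because $(1-\varepsilon/2)(1+\varepsilon)\ge1+\varepsilon/4$. For graphs, the diagonal adds at most $1$ to the norm. Hence $\frac\varepsilon2I\preceq H\preceq2I$. The entries of $\Delta=A-A_0$ have standard deviation at most $2\sigma$. So Lemma~\ref{lem:norm} and \eqref{eq:conseq} give, w.h.p.,
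\begin{equation}\label{eq:E}
\|E\|\le\delta/\sqrt L.
\end{equation}
If $w$ is a unit vector independent of $A_0$, then $w^T\hat W_0w$ has conditional mean in $[-1,0]$ and conditional variance at most $2\sigma_p^2\le2\mu^2/(M+N)$. By Chebyshev's inequality, $w^THw\le1+\delta$ w.h.p. We apply this with $w=s$.

\medskip\noindent\textbf{Condition (A2).}
Let $u=\Ex s\in P$ and $\rho=\frac12(m/M+n/N)$. Then $\ip uz=\rho$ for all $z\in P$, and in particular $\|u\|^2=\rho$. By the previous paragraph, $u^THu\le1.2\rho$ w.h.p. Condition on a matrix $A_0$ for which this holds and $\frac\varepsilon2I\preceq H\preceq2I$. Since $\ip{Hz^0}{z^0}\le u^THu$, both $\|z^0\|^2$ and $\|Hz^0\|^2$ are at most $C\rho$.

The planted sets are still uniform. The variance formula for sampling without replacement gives, for any fixed vector $w$,
\begin{equation}\label{eq:var}
\operatorname{Var}\ip ws\le\frac{\|w\|^2}{\min\{M,N\}}\le\frac{2\rho\|w\|^2}{n_{\min}}.
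\end{equation}
Thus, with probability $1-C/n_{\min}$, we have $\tau_0\ge0.9\rho$ and $\ip{Hz^0}{s-u}\le0.1\rho$. Completing the square shows that $\ip{Hz^0}{u-z^0}\le u^THu/4\le0.3\rho$. Therefore
\[
\ip{Hz^0}{s-z^0}\le0.4\rho\le\tau_0/2.
\]
Let $z^0_*$ be the restriction of $z^0$ to the planted coordinates. Then $\Ex\|z_*^0\|^2\le2\rho\|z^0\|^2\le C\rho^2$. By Markov's inequality, $\|z_*^0\|\le0.9\rho\sqrt L$ with probability $1-C/L$. Since $Ez^0=Ez^0_*$, the bound \eqref{eq:E} gives $\|Ez^0\|\le\delta\tau_0$.

\medskip\noindent\textbf{Condition (A3).}
Given the planted sets, $R=W_0+W_1$ satisfies the hypotheses of Lemma~\ref{lem:R}. In the notation of that lemma, with $y=x$ for graphs,
\[
\ip{(I-H+E)z}{s-z}=\frac{v^TRy+x^TRw}{2\mu\sqrt{mn}},\qquad1-\ip sz=\frac{n\|v\|_1+m\|w\|_1}{4mn}.
\]
So (A3) holds w.h.p., because $\mu\ge C_0\sqrt{mn}\,\ell$.

\medskip
Theorem~\ref{thm:det} now gives Theorems~\ref{thm:graph} and~\ref{thm:matrix}.\qed

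\section{A First-Order Method Based on Coordinate Ascent}\label{sec:alg}

We now turn \eqref{eq:PL} into running times. Let $\Pi$ denote Euclidean projection onto the feasible set. It can be computed in $O(N)$ arithmetic operations \cite{Bru}.

\subsection{The optimization algorithms}

Call a vector $\alpha(\one_{\{i\}}-\one_{\{j\}})$ a \emph{transfer}. A vector $v$ with $e^Tv=0$ can be split into fewer than $N$ transfers $v_a$ in $O(N)$ operations. To do so, repeatedly choose a positive and a negative entry of the remainder, and subtract the transfer that cancels the one of smaller magnitude. Every nonzero entry of $v_a$ has the sign of the corresponding entry of $v$. Hence $\ip{v_a}{v_{a'}}\ge0$ for all $a,a'$. Moreover, if $x$ and $x+v$ are feasible, then so is $x$ plus any subsum of the $v_a$. The use of such splittings to select coordinates is taken from \cite{TY}.

\begin{quote}
\textbf{Algorithm 1.} Start from any $x\in P_{N,k}$, compute $g=Ax/\mu-x$, and repeat:\\
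\textbf{Step 1.} Compute $v=\Pi(x+g)-x$. Stop if $v=0$.\\
\textbf{Step 2.} Split $v$ into transfers, and select the $v_a$ that maximizes $2\ip g{v_a}-\|v_a\|^2$.\\
\textbf{Step 3.} Replace $x$ by $x+v_a/2$, and $g$ by $g+(Av_a/\mu-v_a)/2$.
\end{quote}

Each iteration changes two coordinates, reads two columns of $A$, and costs $O(N)$ operations.

We also consider the method RCC1 of Sotirov \cite{Sot}, applied to \eqref{eq:qp} with block size $B\ge2$ and all proximal weights equal to $6\mu$. Each of its iterations draws a uniform $B$-set $J$. It then adds to $x$ the feasible step $v$ supported on $J$ that maximizes $2\ip gv-3\|v\|^2$. For $B=N$ this is projected gradient ascent.

\subsection{Convergence from an arbitrary starting point}

\begin{theorem}\label{thm:alg}
Under the hypotheses of Theorem~\ref{thm:graph}, w.h.p.\ the following holds for all starting points simultaneously. Let $T$ be the first iteration from which on $\|x-\one_S\|_\infty<1/2$, so that rounding $x$ gives $S$.
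\begin{itemize}
\item[(a)] For Algorithm 1, $T=O(N\log N)$.
\item[(b)] For Sotirov's method, $\Ex T=O((N/B)^2\log N)$, where the expectation is over the sets $J$.
\end{itemize}
The implied constants depend only on $\varepsilon$.
\end{theorem}

In particular, projected gradient ascent needs only $O(\log N)$ multiplications by $A$.

\begin{proof}
Both methods are unchanged by the scaling $z=x/\sqrt k$, so we work with $\phi$ on the event of Section~\ref{sec:verify}. Put
\[
\xi_1=\phi(s)-\frac c{2k},\qquad h(\xi)=c\min\{\tau_0^2+|\xi-\phi_0|,\ \phi(s)-\xi\}.
\]
If $\phi(z)>\xi_1$, then \eqref{eq:growth} gives $\sum_{i\in S}(1-x_i)=\sum_{i\notin S}x_i<1/2$. We show below that neither method decreases $\phi$. So it suffices to bound the time needed to exceed $\xi_1$.

On $P$ we have $-3\le\phi\le\lambda\le N$, and $\tau_0\ge0.9/N$. Hence $\int_{-3}^{\xi_1}d\xi/h(\xi)=O(\log N)$. If an iteration raises $\phi$ from $\xi\le\xi_1$ to $\xi+G$, call $\min\{G/h(\xi),1\}$ its \emph{progress}. Since $h$ is $1$-Lipschitz, the progress is at most $2\int_\xi^{\xi+G}1/h$ whenever $\xi+G\le\xi_1$. So the total progress made until $\xi_1$ is exceeded is $O(\log N)$.

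Now let $v=\Pi(z+g)-z=\sum_av_a$. By \eqref{eq:PL}, $2\ip gv-\|v\|^2=\Gamma(z)\ge h(\phi(z))$.

(a) Since $\sum_a\|v_a\|^2\le\|v\|^2$, the selected transfer satisfies $2\ip g{v_a}-\|v_a\|^2\ge\Gamma(z)/N$. Since $\mu\ge1$, every transfer satisfies $v_a^T(A/\mu-I)v_a\ge-2\|v_a\|^2$. Therefore
\[
G\ge\ip g{v_a}-\|v_a\|^2/2\ge\Gamma(z)/(2N).
\]
Each iteration makes progress at least $1/(2N)$, which proves (a).

(b) Let $G'\in[0,\Gamma(z)]$ be the optimal value of the subproblem on $J$. Since $\phi(w)\ge-3\|w\|^2$ for all $w$, we have $G\ge G'$. So the progress is at least $G'/\Gamma(z)$.

Let $w$ be the sum of those $v_a$ that are supported in $J$. Each $v_a$ is included with probability $\pi=B(B-1)/(N(N-1))$. Thus $\Ex w=\pi v$, and $\Ex\|w\|^2\le\pi\|v\|^2$ because $\ip{v_a}{v_{a'}}\ge0$. The step $w/3$ is feasible, so
\[
\Ex G'\ge\tfrac13\Ex\big[2\ip gw-\|w\|^2\big]\ge\pi\Gamma(z)/3.
\]
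Each iteration has conditional expected progress at least $\pi/3$. Summing over iterations gives $\Ex T=O(\pi^{-1}\log N)$.
\end{proof}

Part (a) also holds for \eqref{eq:qp2}, with $M+N$ in place of $N$. One runs Algorithm 1 on $\hat A$ in the scaled variables, splits the row and column parts of $v$ separately, and takes $\xi_1=\phi(s)-c/(4\max\{m,n\})$ in the proof.

\section{Conclusions}

The nuclear norm in the relaxation of Bombina and Ames does more than promote low rank. When the rank is fixed at one, it removes every spurious stationary point, down to the scale at which the planted clique problem is believed to become hard. The lifting to $N^2$ variables is therefore unnecessary for recovery in these models, and coordinate methods with $O(N)$ cost per iteration succeed from any starting point.

Two questions remain. We do not know the smallest $\mu$ for which the stationary point is unique; the value $2\sigma_p\sqrt N$ is only the point at which the unplanted program stops being concave. Also, our proof relies on the independence of the planted set from the background. It would be interesting to find a program in $N$ variables that keeps a unique stationary point when an adversary who knows $S$ deletes edges outside it.

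\appendix

\section{Proof of Lemma~\ref{lem:R}}\label{app:R}

We have $v^TRy+x^TRw=v^TR\one_V+\one_U^TRw-2v^TRw$. Bernstein's inequality and a union bound give $\|R\one_V\|_\infty\le Cn\ell$ and $\|R^T\one_U\|_\infty\le Cm\ell$ with the required probability. This bounds the first two terms.

Let $a\in\{0,\pm1\}^M$ and $a'\in\{0,\pm1\}^N$ have at most $i\ge1$ and $j\ge1$ nonzero entries, respectively. There are at most $\exp(3(i+j)L)$ such pairs. The variable $a^TRa'$ is a sum of independent centered terms bounded by $2$, with total variance at most $4\sigma^2ij$, plus a constant of size at most $i$. By Bernstein's inequality and a union bound, with the required probability,
\[
|a^TRa'|\le C\big(\sigma\sqrt{ij(i+j)L}+(i+j)L\big)\le C\ell\,(ni+mj)
\]
for all such pairs with $i\le2m$ and $j\le2n$. Here we used $\sqrt{ij(i+j)}\le i\sqrt j+j\sqrt i$.

We may assume that $v$ and $w$ are nonzero. Put $i=\lceil\|v\|_1\rceil\le2m$ and $\alpha=\min\{1,\|v\|_1\}$, so that $\alpha i\le2\|v\|_1$. The vector $v/\alpha$ has entries in $[-1,1]$ and $\ell_1$-norm at most $i$. It is therefore a convex combination of vectors $a$ as above. Define $j$ and $\alpha'$ from $w$ in the same way. By bilinearity,
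\[
|v^TRw|\le C\ell\,\alpha\alpha'(ni+mj)\le2C\ell\,(n\|v\|_1+m\|w\|_1).
\]
This bounds the third term.\qed

\section{Proof of Proposition~\ref{prop:zero}}

We use the coupling of Section~\ref{sec:verify} and the exchange argument of Motzkin and Straus \cite{MS}. As a function of $A_0$, choose a maximizer $x^0$ of $x^TA_0x-\mu\|x\|^2$ on $P_{N,k}$ with the fewest fractional entries. If two fractional entries belonged to nonadjacent nodes, the objective would be convex along the transfer between them. An endpoint of that transfer would then be a maximizer with fewer fractional entries.

So the fractional entries form a clique of $A_0$, and w.h.p.\ the support of $x^0$ has size at most $k+O(\log N)$. The set $S$ avoids this support with probability at least
\[
\Big(1-\frac{k+O(\log N)}{N-k}\Big)^k\ge\exp(-a^2)-o(1).
\]
In that event $Ax^0=A_0x^0$, so $x^0$ is stationary for \eqref{eq:qp}.\qed

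\section{Proof of Theorem~\ref{thm:many}}

Choose the blocks uniformly at random and plant each of them as in Section~\ref{sec:verify}. Put $s_a=\one_{S_a}/\sqrt k$, $\tau_a=\ip{s_a}z$ and $\tau=(\tau_1,\dots,\tau_K)$. The scaled objective and half its gradient are
\[
\phi(z)=\lambda\|\tau\|^2-z^T(H-E)z,\qquad g=\lambda\sum_a\tau_as_a-(H-E)z,
\]
where $E$ is now block diagonal. Fix a small absolute constant $\delta$. For large $C_0$ we have $\lambda\ge1000$. Lemmas~\ref{lem:norm} and~\ref{lem:R}, with a union bound over the blocks, show that w.h.p.\ $\|I-H\|\le\delta$, that \eqref{eq:E} holds, and that (A3) holds for every $s_a$.

Let $z^0=x^0/\sqrt k$, $u$ and $\rho=k/N$ be as before. We have $\ip{Hz^0}{u-z^0}\ge0$ and $\ip u{u-z^0}=0$. Hence
\[
(1-\delta)\|u-z^0\|^2\le\ip{(H-I)u}{u-z^0},
\]
which gives $\|u-z^0\|\le2\delta\sqrt\rho$. So at most $16\delta^2N$ nodes have $x_i^0<\rho/2$. Put $\beta_a=\ip{Hz^0}{s_a}$. Given $A_0$, we have $|\Ex\beta_a|\le2\rho$, and $\operatorname{Var}\beta_a\le C\rho^2/k$ by \eqref{eq:var}. Also $\Ex\|z_*^0\|^2\le2K\rho^2$. By Chebyshev's and Markov's inequalities, w.h.p.\ at least three quarters of the planted nodes have $x_i^0\ge\rho/2$, and
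\[
\|\beta\|\le3\rho\sqrt K,\qquad\|Ez^0\|\le\delta\rho\sqrt K.
\]

\medskip\noindent\textbf{Step 1: points near a block.}
Suppose that $z\in P$ has $\tau_a\ge3/4$. Since $\sum_b\tau_b\le1$, we have $\|\tau\|^2\le\tau_a^2+(1-\tau_a)^2$. By (A3),
\[
\ip g{s_a-z}\ge\lambda(\tau_a-\|\tau\|^2)-(1+\delta)(1-\tau_a)\ge(\lambda/2-2)(1-\tau_a).
\]
Integrating along segments shows that $s_a$ is a strict local maximizer. It is also the only stationary point with $\tau_a\ge3/4$. From now on, let $z=x/\sqrt k$ be a stationary point with all $\tau_a<3/4$.

\medskip\noindent\textbf{Step 2: some block contains at least $k/100$ positive entries of $x$.}
Suppose not. The Cauchy--Schwarz inequality gives $\|\tau\|\le\|z\|/10$. At least half of the planted nodes have $x_i=0$ and $x_i^0\ge\rho/2$. So $d=z-z^0$ satisfies $\|d\|^2\ge K\rho^2/8$, and consequently $\|\beta\|\le9\|d\|$ and $\|Ez\|\le4\delta\|d\|$. Stationarity, tested at $z^0$, gives
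\[
d^THd\le\lambda\|\tau\|^2+4\delta\|d\|^2,\qquad\text{so}\qquad0<\|d\|^2\le2\lambda\|\tau\|^2.
\]
Let $t=\sum_a\tau_a\in(0,1]$. Stationarity, tested at $y=\sum_a\tau_as_a/t\in P$, gives
\[
\lambda\|\tau\|^2(1/t-1)+z^T(H-E)z\le\ip{(H-E)z}y.
\]
If $t\ge1/2$, then $\|y\|\le\|z\|/5$, and this contradicts $\|I-H+E\|\le2\delta$. If $t<1/2$, we multiply by $t$ and use the orthonormality of the $s_a$ to get
\[
\tfrac\lambda2\|\tau\|^2\le\|\tau\|\big(\|\beta\|+\|Hd-Ez\|\big)\le11\|\tau\|\|d\|\le11\sqrt{2\lambda}\,\|\tau\|^2.
\]
This is false for $\lambda\ge1000$. So such a block exists, and we may take it to be $S_1$.

\medskip\noindent\textbf{Step 3: a direction of positive curvature.}
Stationarity means that $z=\Pi(z+g)$. Let $z'=x'/\sqrt k=\Pi(\lambda\sum_a\tau_as_a)$. Projections are nonexpansive, so $\|z-z'\|\le\|(I-H+E)z\|\le2\delta$. The projection subtracts a common constant from all entries and then truncates them. Hence $x'$ is constant on each block, and its largest entry is attained on a block.

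Since every $\tau_a<3/4$, it follows that all entries of $x'$ are below $0.9$. So at most $400\delta^2k\le k/200$ entries of $x$ equal $1$. By Step 2, $S_1$ contains a set $J$ of $j=\lceil k/200\rceil$ fractional entries. The mass of $x$ outside $S_1$ exceeds $k/4$, so there is also a set $J'$ of $j$ fractional entries outside $S_1$. For $v=\one_J-\one_{J'}$, both $v$ and $-v$ are feasible directions, and
\[
\phi(v)\ge\lambda j^2/k-3j>0.
\]
Thus the objective is strictly convex along $v$, and $z$ is not a local maximizer.\qed

\section{Proof of Theorem~\ref{thm:hyper}}

Here $c$ and $C$ depend only on $d$. Condition \eqref{eq:window3} forces $k\ge\sqrt N$, and we may assume that $N$ is large. Choose $S$ uniformly and plant it in an independent hypergraph of density $p$, as in Section~\ref{sec:verify}. Let $e_j$ be the elementary symmetric polynomial of degree $j$, and let $x_S$ be the restriction of $x$ to $S$. Then
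\[
F(x)=\theta e_d(x_S)+Q_1(x_S)-\psi(x),\qquad\psi(x)=\mu\|x\|^d-Q_0(x).
\]
Each of $Q_0$ and $Q_1$ has the form $\sum_I\xi_Ix^I$ with independent centered coefficients bounded by $1$, and $Q_0$ is independent of $S$.

\medskip\noindent\textbf{Step 1: the random events.}
Consider such a polynomial in $n$ variables and its symmetric $d$-linear form. At fixed unit vectors, this form exceeds $t$ in absolute value with probability at most $2\exp(-t^2/2)$, by Hoeffding's inequality. A union bound over $d$-tuples from a $1/(2d)$-net of the sphere shows that the form has norm at most $C\sqrt n$, with probability $1-2\exp(-n)$. So, for large $C_0$, w.h.p.\ all $x$ satisfy
\begin{equation}\label{eq:hess}
\mu\|x\|^{d-2}I\preceq\nabla^2\psi(x)\preceq d^2\mu\|x\|^{d-2}I,\qquad\|\nabla Q_1(x_S)\|\le C\sqrt k\,\|x_S\|^{d-1}.
\end{equation}
On the same event, $\frac12\mu\|x\|^d\le\psi(x)\le2\mu\|x\|^d$, and $\tilde\psi=\psi-Q_1$ is convex. Hoeffding's inequality also gives, w.h.p.,
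\begin{equation}\label{eq:deg}
\|\nabla(Q_0+Q_1)(\one_S)\|_\infty\le Ck^{(d-1)/2}\sqrt{\log N}\le\mu k^{(d-2)/2}.
\end{equation}

Let $x^0$ minimize $\psi$ on $P_{N,k}$. Put $\rho=k/N$, $\tau_0=\ip{\one_S}{x^0}/k$ and $a_0=\mu(\rho\sqrt N)^{d-2}\ge1$. Every feasible $x$ has $\|x\|\ge\rho\sqrt N$. Comparison with $\rho e$ gives $\|x^0\|\le2\rho\sqrt N$, and so $\|\nabla\psi(x^0)\|\le Ca_0\rho\sqrt N$. For fixed $w$, the variable $\ip w{\one_S}$ has mean $\rho\ip we$ and variance at most $\rho\|w\|^2$. Since $x^0$ is independent of $S$, Chebyshev's and Markov's inequalities give, w.h.p.,
\begin{equation}\label{eq:null}
\tau_0\ge0.9\rho,\qquad\ip{\nabla\psi(x^0)}{\one_S}\le Ca_0\rho k,\qquad\|x_S^0\|\le\rho\sqrt{k\log N}.
\end{equation}

On these events we prove a stronger statement: \emph{if $\|w\|\le1/N$ and $x$ is stationary for $F+\ip w\cdot$, then $x=\one_S$.} Put
\[
\tau=\frac{\ip{\one_S}x}k,\qquad D=\frac{\|x-x^0\|}{\sqrt k},\qquad a=\mu\|x\|^{d-2}\ge a_0,\qquad h=\frac{\theta e_{d-1}(x_S)}a.
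\]
We will use the following bound for $y\ge0$, which comes from discarding tuples with a repeated index:
\begin{equation}\label{eq:sym}
(d-1)!\,e_{d-1}(y)\ge\|y\|_1^{d-1}-\tbinom{d-1}2\|y\|^2\|y\|_1^{d-3}.
\end{equation}

\medskip\noindent\textbf{Step 2: the case $\tau\le1/2$ is impossible.}
For $i\in S$ we have $\partial_ie_d(x_S)=e_{d-1}(x_S)-x_ie_{d-2}(x_{S\setminus i})$. The subtracted terms are nonnegative and sum to $(d-1)e_{d-1}(x_S)$. Also, by \eqref{eq:hess} and \eqref{eq:null},
\[
\|\nabla Q_1(x_S)\|\le\frac{C\sqrt k}\mu\,a\big(\rho\sqrt{k\log N}+D\sqrt k\big).
\]
Therefore
\[
\nabla F(x)+w=ah\one_S-\nabla\psi(x)+\zeta,\qquad\|\zeta\|\le\delta a\sqrt k\,(h+\rho+D),
\]
where $\delta$ is as small as we like once $C_0$ and $N$ are large.

Since $x$ and $x^0$ are nonnegative, the point $tx+(1-t)x^0$ has norm between $t\|x\|$ and $2\|x\|$ for $t\in[0,1]$. Integrate \eqref{eq:hess} along this segment, and use the optimality of $x^0$ and \eqref{eq:null}. This gives
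\[
\ip{\nabla\psi(x)}{x-x^0}\ge\frac{akD^2}{d-1},\qquad\ip{\nabla\psi(x)}{\one_S}\le Cak(\rho+D).
\]
By homogeneity, $\ip{\nabla\psi(x)}x=d\,\psi(x)\ge0$. Stationarity, tested at $x^0$ and at $\one_S$, now yields
\[
\frac{D^2}{d-1}\le h(\tau-\tau_0)+\delta(h+\rho+D)D,\qquad h(1-\tau)\le C(\rho+D)+2\delta(h+\rho+D).
\]
The second inequality gives $h\le C(\rho+D)$. The first then gives
\[
D^2\le C(\rho+D)\big((\tau-\tau_0)_++\delta D\big).
\]
If $\tau\le\tau_0$, this forces $D\le0.4\rho$ for small $\delta$, and so $\tau\ge\tau_0-D\ge\rho/2$. Hence $\tau\ge\rho/2$ in every case. If $D\ge\rho$, the same inequality gives $D\le C\tau$; otherwise $D\le2\tau$. We conclude that
\begin{equation}\label{eq:hup}
\rho+D+h\le C\tau.
\end{equation}

It follows that $\|x\|\le C\tau\sqrt N$ and $\|x_S\|\le C\tau\sqrt{k\log N}$, while $\|x_S\|_1=\tau k$. Since $k\ge\sqrt N$, the bound \eqref{eq:sym} gives $e_{d-1}(x_S)\ge c(\tau k)^{d-1}$. By \eqref{eq:window3},
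\[
h\ge\frac{c\,\theta(\tau k)^{d-1}}{\mu(\tau\sqrt N)^{d-2}}\ge c\,C_0\tau.
\]
For large $C_0$ this contradicts \eqref{eq:hup}.

\medskip\noindent\textbf{Step 3: the case $\tau>1/2$.}
Let $v=\one_S-x$, so that $\|v\|_1=2k(1-\tau)$. By \eqref{eq:sym}, $\partial_ie_d(x_S)=e_{d-1}(x_{S\setminus i})\ge ck^{d-1}$ for every $i\in S$. Convexity of $\tilde\psi$ and \eqref{eq:deg} give
\[
\ip{\nabla\tilde\psi(x)}v\le\ip{\nabla\tilde\psi(\one_S)}v\le(d+2)\mu k^{(d-2)/2}\,k(1-\tau).
\]
Hence
\[
0\ge\ip{\nabla F(x)+w}v\ge\big(c\,\theta k^{d-1}-(d+2)\mu k^{(d-2)/2}-2/N\big)\,k(1-\tau).
\]
The factor in parentheses is positive by \eqref{eq:window3}, so $\tau=1$ and $x=\one_S$. A maximizer of $F$ exists and is stationary, so the case $w=0$ proves the first assertion.

\medskip\noindent\textbf{Step 4: gradient ascent.}
Let $\Lambda=N^{O(d)}$ be a Lipschitz constant for $\nabla F$ on $P_{N,k}$, and let $x^+=\Pi(x+\nabla F(x)/\Lambda)$. Then $F(x^+)-F(x)\ge\frac\Lambda2\|x^+-x\|^2$. Moreover, $x^+$ is stationary for $F+\ip w\cdot$, where
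\[
w=\nabla F(x)-\nabla F(x^+)-\Lambda(x^+-x),\qquad\|w\|\le2\Lambda\|x^+-x\|.
\]
So every step that does not land on $\one_S$ has $\|w\|>1/N$ and increases $F$ by at least $1/(8\Lambda N^2)$. Since $|F|\le N^{O(d)}$ on $P_{N,k}$, there are at most $N^{O(d)}$ such steps.\qed

\end{document}
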